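\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\hx}{\hat{x}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{The Limits of Averaging in Event-triggered Pinning with Held Inputs and Fast Markovian Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask whether the averaging criterion of Han, Lu and Chen for event-triggered pinning remains valid when each node holds its whole input between events, instead of recomputing it at every switch of the topology. It does not. We consider Lipschitz nodes with identity inner coupling, under a send-on-delta rule with a dwell time and a time-out. For small thresholds and fast switching, the mean over the topologies is replaced by a Huber-type estimator, which becomes the median when the time-out is fixed and the dwell time is short. Linear nodes diverge almost surely above one critical growth rate, and all scalar nodes are stabilized below another. The two rates coincide unless some set of topologies has probability exactly $1/2$. For scalar nodes and short dwell times, two sharp consequences follow. With a fixed time-out, connectivity of the union graph must be replaced by a majority condition, however large the gain. On undirected networks with connected union, the largest time-out that always permits stabilization is determined, with its constant. Finally, one additional one-sided test is shown to restore the averaging criterion in every dimension, and examples are given.
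\end{abstract}

\section{Introduction}
Pinning control steers a network to a target trajectory by applying feedback to a few of its nodes. On a strongly connected graph, one controller and a large gain are enough \cite{Chen07}. When the graph switches rapidly, the usual principle is that the network behaves like its time average, so that only the union of the graphs needs to be connected \cite{Stilwell,Han14}. The dependence of synchronization on the switching signal is still under active study \cite{ChenHuang,Jeter}.

Event-triggered control aims to keep such conclusions while updating the inputs less often \cite{Astrom,Tabuada}. Its simplest form is the send-on-delta rule \cite{Miskowicz}, in which a node acts when its state has moved by a prescribed amount. Event-triggered pinning of switching networks was studied in \cite{Adaldo,Lu15}.

Han, Lu and Chen \cite{HLC} joined these two ideas. They give a rule with a relative threshold and a time-out, and conclude mean square stability whenever the average system is stable and the Markovian switching is fast, even if every subsystem is unstable. In their model the states are sampled, but the coupling and pinning matrices are not. The input of a node therefore jumps whenever one of its links switches, and the number of input updates grows with the very rate that the theorem requires to be large. The natural improvement is to sample the topology as well. Sampled random topologies were analysed for prescribed sampling times in \cite{Wu}. Event triggering of a single loop over a lossy channel was analysed in \cite{Cetinkaya}, in terms of the fraction of failed transmissions. We know of no exact stability criterion for a network whose nodes sample the topology at their own threshold crossings.

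In this paper, we determine how far the criterion of \cite{HLC} extends in this direction. The obstruction is simple. A strong input reaches the threshold quickly and is soon discarded, whereas a weak input is held for a long time. Each sampled topology thus moves the node by the same distance, and only the direction of the move counts. For the send-on-delta rule, with identity inner coupling, small thresholds and fast switching, we prove the following.
\begin{itemize}
\item The smallest eigenvalue of the average matrix is replaced by a nonlinear eigenvalue, in which a Huber-type estimator takes the place of the mean (Theorem \ref{thm1}). Instability above it holds for linear nodes of any dimension. Stability below it holds for all scalar Lipschitz nodes. There is no gap unless some set of topologies has probability exactly $1/2$.
\item With a fixed time-out and a short dwell time, the estimator is the median (Theorem \ref{thm2}). If each member of some node set is, more than half of the time, unpinned and without neighbors outside the set, then no gain stabilizes unstable linear nodes. The ten-node network used in \cite{HLC} contains such a set.
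\item Consider undirected networks of $m$ scalar nodes with connected union, Lipschitz constant $L_f$, and least topology probability $p<1/2$. With a short dwell time, the worst-case critical ratio of time-out to threshold is exactly $p/((m-p)L_f)$ (Theorem \ref{thm3}).
\item If a smaller threshold is added for motion away from the target, stability of the average system is again sufficient, in every dimension (Theorem \ref{thm4}).
\end{itemize}
For the Laplacian-based rule of \cite{HLC} itself, used with held inputs, we give a counterexample (Proposition \ref{prop1}) but no exact threshold. None of this contradicts the statements of \cite{HLC}, which concern unsampled matrices, and our proofs do not use them.

Several ideas come from elsewhere. The estimators are of the type introduced by Huber \cite{Huber}. In stochastic optimization, signed or clipped steps are known to be biased and to be related to medians \cite{Karimireddy,Schaipp}. Cohesive sets are known obstructions in contagion \cite{Morris} and in weighted-median opinion dynamics \cite{HanMei}. In the latter, a median over neighbors is part of the protocol. Here the protocol is linear, and a median over topologies is produced by the timing of the events. Lemma \ref{lem-cw} is a version of the nonlinear Collatz--Wielandt formula \cite{Nussbaum,Gaubert}, which we prove in the form needed.

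The model and four lemmas are given in Sec.~\ref{sec-pre}. Sec.~\ref{sec-main} contains the theorems and their proofs, Sec.~\ref{sec-ex} applies them to two networks, and Sec.~\ref{sec-con} concludes.

{\em Notations}: $\|\cdot\|$ is the Euclidean norm and $\mathbf 1$ is the vector of ones. Inequalities between vectors are entrywise. The smallest real part of an eigenvalue of a matrix $A$ is $\lambda(A)$. Nodes are indexed by $i,l$, topologies (modes) by $j$, and events by $k$. We put $\sgn 0=0$.

\section{Preliminaries}\label{sec-pre}
There are $m$ nodes with states $x_i\in\mathbb R^n$, and a target satisfying $\dot s=f(s,t)$. Put $\hx_i=x_i-s$. Initial states are deterministic. The mode $\sigma_t\in\{1,\dots,N\}$ is a right-continuous Markov chain with generator $\nu Q$ and natural filtration $\mathcal F_t$. Here $Q$ is irreducible with invariant distribution $\pi>0$, and $\nu>0$ is the switching speed.

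{\bf Assumption 1:} $f$ is continuous, and $\|f(u,t)-f(v,t)\|\le L_f\|u-v\|$ for all $u,v,t$, where $L_f>0$.

In mode $j$, the Laplacian $L(j)$ has zero row sums. Its off-diagonal entry $L_{il}(j)$ is $-1$ if $l$ is a neighbor of $i$, and $0$ otherwise. Graphs may be directed. The diagonal matrix $D(j)$ has $D_i(j)=1$ if $i$ is pinned, and $D_i(j)=0$ otherwise. With gains $c,\epsilon>0$ and identity inner coupling, the system of \cite{HLC} is
\begin{equation*}
\dot x_i=f(x_i,t)-c\sum_l L_{il}(\sigma_t)\big[x_l(t^l_{k_l(t)})-x_i(t^i_k)\big]-c\epsilon D_i(\sigma_t)\hx_i(t^i_k),\qquad t^i_k\le t<t^i_{k+1},
\end{equation*}
where $t^l_{k_l(t)}$ is the last event of node $l$. Write
\[
H(j)=L(j)+\epsilon D(j),\qquad \bar H=\sum_j\pi_jH(j),\qquad d=\max_{i,j}H_{ii}(j),
\]
and define $\bar L,\bar D$ likewise. For the class of Assumption 1, stability of the average system, as required in \cite{HLC}, amounts to
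\begin{equation}\label{avg}
L_f<c\lambda(\bar H).
\end{equation}

We study the system in which node $i$ reads its current neighbors at its own events and holds the resulting input:
\begin{equation}\label{sys}
\dot x_i=f(x_i,t)+u_i,\qquad u_i=-c\sum_lH_{il}(\sigma_{t^i_k})\,\hx_l(t^i_k),\qquad t^i_k\le t<t^i_{k+1},
\end{equation}
with $t^i_0=0$. The interval between two consecutive events of a node is called a {\em hold}. Given a threshold $\delta$, a dwell time $h>0$ and a time-out $T\ge h$, the send-on-delta rule is
\begin{equation}\label{ruleA}
t^i_{k+1}=\min\big\{t\ge t^i_k+h:\ \|\hx_i(t)-\hx_i(t^i_k)\|\ge\delta\|\hx_i(t^i_k)\|\ \text{ or }\ t=t^i_k+T\big\}.
\end{equation}
As in \cite{HLC}, node $i$ may use $\hx_i$ for triggering. Unlike the rules there, (\ref{ruleA}) uses no information from other nodes during a hold. The {\em one-sided rule}, with a parameter $\theta\in(0,1)$, adds to (\ref{ruleA}) the third alternative
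\begin{equation}\label{ruleB}
\|\hx_i(t)\|\ge(1+\theta\delta)\|\hx_i(t^i_k)\|.
\end{equation}
Under either rule the solution exists for all time, and the updates of each input are at least $h$ apart, whatever $\nu$ is.

We take $h=\ell\delta$ with $\ell>0$ fixed. The time-out is either $T=\tau\delta$ with $\ell\le\tau<\infty$, or a constant independent of $\delta$. The second case is denoted by $\tau=\infty$. It corresponds to \cite{HLC}, where the admissible time-outs need not shrink with the threshold. The case $\tau=\ell$ is periodic sampling. Define the nondecreasing function
\begin{equation}\label{psi}
\psi(v)=\sgn(v)\max\big\{\ell|v|,\ \min\{1,\tau|v|\}\big\},\qquad\psi(0)=0 .
\end{equation}
Let $\psi_\delta$ be the same function with $\tau$ replaced by $T/\delta$. For each fixed $v$, we have $\psi_\delta(v)=\psi(v)$ for all small $\delta$.

\begin{lemma}\label{lem-step}
Let $n=1$ and $\hx_i(t^i_k)\ne0$. Let $v$ be the time average of $\dot\hx_i(t)/\hx_i(t^i_k)$ over the hold $[t^i_k,t^i_{k+1}]$. Under rule (\ref{ruleA}),
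\[
\hx_i(t^i_{k+1})=\big(1+\delta\psi_\delta(v)\big)\hx_i(t^i_k).
\]
\end{lemma}
\begin{proof}
If the hold has length $\Delta\in[h,T]$, the relative displacement is $\Delta v$. By the rule and continuity, $\Delta>h$ implies $\Delta|v|\le\delta$, and $\Delta<T$ implies $\Delta|v|\ge\delta$. In all cases, $\Delta|v|=\max\{h|v|,\min\{\delta,T|v|\}\}$.
\end{proof}

For $y\in\mathbb R^N$, define the lower and upper estimators
\[
\mu^-(y)=\sup\Big\{a:\sum_j\pi_j\psi(a-y_j)<0\Big\},\qquad
\mu^+(y)=\inf\Big\{a:\sum_j\pi_j\psi(a-y_j)>0\Big\}.
\]
They satisfy $\min_jy_j\le\mu^-(y)\le\mu^+(y)\le\max_jy_j$. Both are nondecreasing in $y$ and commute with the addition of constants, so they are continuous. For $w\ge0$ with $w_i>0$, put
\[
y_{ij}(w)=c\,\frac{(H(j)w)_i}{w_i},\qquad y_i(w)=(y_{ij}(w))_{j=1}^N,\qquad
\Psi_i(a,w)=\sum_j\pi_j\psi\big(a-y_{ij}(w)\big).
\]
The critical growth rates are
\begin{equation}\label{Lambda}
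\Lambda^\pm=\sup_{w>0}\ \min_i\ \mu^\pm\big(y_i(w)\big).
\end{equation}
Since $y_{ij}(\mathbf 1)\ge0$ and $y_{ij}(w)\le cd$, we have $0\le\Lambda^-\le\Lambda^+\le cd$.

If $\mu^-(y)<\mu^+(y)$, the defining sum vanishes on an interval, so each of its terms is constant there. By (\ref{psi}), these constants are $\pm\pi_j$. Hence {\em $\Lambda^-=\Lambda^+$ unless some set of modes has probability exactly $1/2$}.

\begin{lemma}\label{lem-cw}
For either sign,
\[
\Lambda^\pm=\min_{w\ge0,\ w\ne0}\ \max_{i:\,w_i>0}\ \mu^\pm\big(y_i(w)\big).
\]
The same holds if $\psi$ is replaced by $\sgn$ in the definitions.
\end{lemma}
\begin{proof}
Omit the sign and write $F_i(w)=\mu(y_i(w))$. On $\{w\ge0:w_i>0\}$, this function is continuous, invariant under positive scaling, and nonincreasing in $w_l$ for $l\ne i$. Given $w>0$ and a nonzero $w'\ge0$, scale $w'$ so that $w'\le w$ with equality at some $i$. Then $F_i(w)\le F_i(w')$. Thus the maximum in the statement is always at least $\Lambda$.

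For $\zeta\in(0,1)$, consider the vectors $w\in[\zeta,1]^m$ such that, for every $i$, either $w_i=\zeta$ or $F_i(w)\le\Lambda+\zeta$. They form a compact set containing $\zeta\mathbf 1$. Let $w^\zeta$ maximize $\sum_iw_i$ on this set. By (\ref{Lambda}), some $i$ has $F_i(w^\zeta)\le\Lambda$. If $w^\zeta_i<1$, a small increase of this entry would keep the vector in the set. Hence $\max_iw^\zeta_i=1$. Any limit point $w$ as $\zeta\to0$ is nonzero and satisfies $F_i(w)\le\Lambda$ whenever $w_i>0$.
\end{proof}

In particular, we have two tests:
\begin{align}
&w>0,\quad \Psi_i(a,w)<0\ \text{ for all } i&&\Longrightarrow\quad\Lambda^-\ge a,\label{test1}\\
&w\ge0,\ w\ne0,\quad \Psi_i(a,w)>0\ \text{ whenever } w_i>0&&\Longrightarrow\quad\Lambda^+\le a.\label{test2}
\end{align}

The next lemma gives both stability and instability. It needs a negative drift only at the nodes that are close to the maximum.

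\begin{lemma}\label{lem-drift}
Use either rule. Let $S$ be a nonempty set of nodes. For $i\in S$, let $Y_i(t)\ge0$ be a fixed Borel function of $\hx_i(t)$, and put $V=\max_{i\in S}Y_i$. Suppose there are constants $K>0$, $\gamma\in(0,1/2]$ and $g_{ij}$, independent of $\delta$ and $\nu$, with $\sum_j\pi_jg_{ij}<0$ for $i\in S$, such that the following hold on every path for all small $\delta$, all $i\in S$ and all $k$.
\begin{enumerate}
\item[(H1)] $Y_i(t)\le Y_i(t^i_k)+K\delta V(t^i_k)$ for $t\in[t^i_k,t^i_{k+1}]$.
\item[(H2)] If $Y_i(t^i_k)\ge(1-\gamma)V(t^i_k)$ and $\sigma_{t^i_k}=j$, then $Y_i(t^i_{k+1})\le(1+\delta g_{ij})Y_i(t^i_k)$.
\end{enumerate}
Then there are $\delta_0,C_0>0$ such that, for $\delta\le\delta_0$ and $\nu\ge C_0/\delta$, some $q\ge2$, $\kappa>0$ and $C_\delta<\infty$ satisfy
\[
\E\Big[\sup_{t\ge0}e^{\kappa t}V(t)^q\Big]\le C_\delta V(0)^q .
\]
\end{lemma}
\begin{proof}
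Choose $\eta>0$ with $\sum_j\pi_jg_{ij}\le-4\eta$ for all $i\in S$. Put
\[
q=\delta^{-1/2},\qquad \rho=(1-\gamma/2)^q,\qquad \kappa=\eta\sqrt\delta/T .
\]
For small $\delta$ we have $K\delta\le\gamma/2$, $(1+2K\delta)^q\le2$ and $e^{\kappa T}\le2$.

If $Y_i(t^i_k)\ge(1-\gamma)V(t^i_k)$, then (H1) bounds $Y_i$ on the hold by $(1+2K\delta)Y_i(t^i_k)$. Otherwise it gives the bound $(1-\gamma/2)V(t^i_k)$. Therefore, on every path and with $j=\sigma_{t^i_k}$,
\begin{align}
Y_i(t)^q&\le2Y_i(t^i_k)^q+\rho V(t^i_k)^q,\qquad t\in[t^i_k,t^i_{k+1}],\label{path1}\\
Y_i(t^i_{k+1})^q&\le(1+\delta g_{ij})^qY_i(t^i_k)^q+\rho V(t^i_k)^q.\label{path2}
\end{align}

Let $k\ge1$. The input is constant during a hold, and the rule uses only $\hx_i$. Hence $t^i_k$ and $Y_i(t^i_k)$ are $\mathcal F_{t^i_{k-1}}$-measurable. By the strong Markov property, the conditional law of $\sigma_{t^i_k}$ is a row of $\exp(\nu(t^i_k-t^i_{k-1})Q)$. Since $\nu(t^i_k-t^i_{k-1})\ge C_0\ell$, a large $C_0$ makes the conditional mean of $g_{ij}$ at most $-3\eta$. Also $(1+\delta g_{ij})^q=1+\sqrt\delta g_{ij}+O(\delta)$. For small $\delta$, the conditional mean of this factor is thus at most $e^{-2\eta\sqrt\delta}$.

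Fix a horizon $t_*$ and put
\[
A^i_k=\E\big[e^{\kappa t^i_k}Y_i(t^i_k)^q;\ t^i_k\le t_*\big],\qquad
B^i_k=\E\big[e^{\kappa t^i_k}V(t^i_k)^q;\ t^i_k\le t_*\big].
\]
Let $A$ and $B$ be their sums over $i\in S$ and $k\ge0$. These sums are finite, because there are at most $m(t_*/h+1)$ events up to $t_*$, and (H1) gives $V\le(1+K\delta)^{m(t_*/h+1)}V(0)$ on $[0,t_*]$. By (\ref{path2}),
\[
A^i_{k+1}\le e^{-\eta\sqrt\delta}A^i_k+2\rho B^i_k,\qquad k\ge1.
\]
By (\ref{path1}), $A^i_0+A^i_1\le7V(0)^q$. Summation gives
\begin{equation}\label{sumA}
\big(1-e^{-\eta\sqrt\delta}\big)A\le7mV(0)^q+2\rho B .
\end{equation}
Next, at each event choose a node $l$ with $Y_l=V$, and apply (\ref{path1}) to the current hold of $l$. One hold contains at most $m(T/h+1)$ events, so
\begin{equation}\label{sumB}
B\le2m(T/h+1)(2A+\rho B).
\end{equation}
Since $T/h=O(1/\delta)$, inequalities (\ref{sumA}) and (\ref{sumB}) give $B\le C\delta^{-3/2}(V(0)^q+\rho B)$, with $C$ independent of $\delta,\nu,t_*$. Now $\rho\delta^{-3/2}\to0$ as $\delta\to0$. Hence $B\le2C\delta^{-3/2}V(0)^q$ for small $\delta$, and we may let $t_*\to\infty$. Finally, (\ref{path1}) gives
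\[
\sup_te^{\kappa t}V(t)^q\le6\sum_{i\in S}\sum_{k\ge0}e^{\kappa t^i_k}V(t^i_k)^q .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem-local}
Let $w>0$, $Y_i=\|\hx_i\|/w_i$, $V=\max_iY_i$ and $\gamma\in(0,1/2]$. There is $K\ge1$, depending only on $w$, $c$, the matrices $H(j)$, $L_f$ and an upper bound for $\ell$, such that the following is true under either rule for small $\delta$. Condition (H1) holds. Moreover, suppose $Y_i(t^i_k)\ge(1-\gamma)V(t^i_k)>0$, and put $r=\|\hx_i(t^i_k)\|$ and $j=\sigma_{t^i_k}$. Then throughout the hold $\hx_i\ne0$ and
\begin{equation}\label{local}
\|\dot\hx_i\|\le Kr,\qquad \frac{d}{dt}\|\hx_i\|\le\big(L_f-y_{ij}(w)+K(\gamma+\delta)\big)r .
\end{equation}
\end{lemma}
\begin{proof}
We have $\|u_i\|=O(V(t^i_k))$ and $\|\dot\hx_i\|\le L_f\|\hx_i\|+\|u_i\|$. By Gronwall's inequality, $\|\hx_i(t)-\hx_i(t^i_k)\|=O(\delta V(t^i_k))$ for $t\in[t^i_k,t^i_k+h]$. At later times in the hold, the rule bounds this displacement by $\delta\|\hx_i(t^i_k)\|$. This proves (H1).

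Under the further hypothesis, $V(t^i_k)=O(r)$. Thus $\|u_i\|=O(r)$ and the displacement is $O(\delta r)$, which gives $\hx_i\ne0$ and the first bound in (\ref{local}). Let $z=\hx_i(t^i_k)/r$. Since $\|\hx_l(t^i_k)\|\le rw_l/((1-\gamma)w_i)$ for all $l$,
\[
z^\top u_i\le cr\Big(-H_{ii}(j)+\sum_{l\ne i}\frac{|H_{il}(j)|w_l}{(1-\gamma)w_i}\Big)=\big(-y_{ij}(w)+O(\gamma)\big)r .
\]
During the hold, $\hx_i/\|\hx_i\|=z+O(\delta)$ and $\|f(x_i,t)-f(s,t)\|\le(L_f+O(\delta))r$. The second bound follows.
\end{proof}

\begin{definition}\label{def}
Fix all data except $\delta$ and $\nu$. System (\ref{sys}) is called {\em stable} if there are $\delta_0,C_0>0$ such that, for all $\delta\le\delta_0$, all $\nu\ge C_0/\delta$ and all initial states, every $\hx_i$ tends to zero exponentially, in mean square and almost surely.

It is called {\em divergent} if there are $\delta_0,C_0>0$ such that, for all $\delta\le\delta_0$ and $\nu\ge C_0/\delta$, the quantity $\max_i\|\hx_i(t)\|$ grows at least exponentially, almost surely, whenever all initial errors are positive multiples of one nonzero vector.
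\end{definition}
By Fatou's lemma, a divergent system is also unstable in mean square.

\section{Stability and instability of event-triggered algorithms with held inputs}\label{sec-main}
We first show that the rates $\Lambda^\pm$ take over the role of $c\lambda(\bar H)$ in (\ref{avg}).

\begin{theorem}\label{thm1}
Consider system (\ref{sys}) under rule (\ref{ruleA}).
\begin{enumerate}
\item If $n=1$, $f$ satisfies Assumption 1 and $L_f<\Lambda^-$, the system is stable.
\item If $n\ge1$, $f(x,t)=L_fx$ and $L_f>\Lambda^+$, the system is divergent.
\end{enumerate}
\end{theorem}
\begin{proof}
1) Choose $w>0$ and $a>L_f$ with $\Psi_i(a,w)<0$ for all $i$. Take $Y_i=|\hx_i|/w_i$, so that (H1) holds by Lemma \ref{lem-local}. Choose $\gamma$ such that $K(\gamma+\delta)\le a-L_f$ for small $\delta$.

If $V(t^i_k)=0$, then (H2) follows from (H1). Suppose $Y_i(t^i_k)\ge(1-\gamma)V(t^i_k)>0$ and $\sigma_{t^i_k}=j$. By Lemma \ref{lem-local}, $\hx_i$ keeps its sign during the hold, and the number $v$ of Lemma \ref{lem-step} is at most $a-y_{ij}(w)$. Since $\psi_\delta$ is nondecreasing, (H2) holds for small $\delta$ with $g_{ij}=\psi(a-y_{ij}(w))$. Lemma \ref{lem-drift} gives almost sure exponential decay and, by Jensen's inequality, exponential decay in mean square.

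2) The errors stay on the line spanned by the initial vector, so we may take $n=1$ and $\hx_i(0)>0$. If all errors are positive at $t^i_k$, then $u_i\ge-cd\,\hx_i(t^i_k)$. The term $L_f\hx_i$ is positive as long as $\hx_i$ is. We use these facts up to time $t^i_k+h$, and the rule afterwards. With $K_1=\max\{1,\ell cd\}$ and $\delta$ small, this gives
\begin{equation}\label{pos}
\hx_i(t)\ge(1-K_1\delta)\hx_i(t^i_k)>0,\qquad t\in[t^i_k,t^i_{k+1}].
\end{equation}
By induction over the events in time order, all errors stay positive and (\ref{pos}) always holds.

Choose $a\in(\Lambda^+,L_f)$. By Lemma \ref{lem-cw}, there is $w\ge0$ with nonempty support $S$ such that $\Psi_i(a,w)>0$ for $i\in S$. Put
\[
Y_i=w_i/\hx_i,\qquad i\in S .
\]
By (\ref{pos}), condition (H1) holds with $K=2K_1$.

Suppose $Y_i(t^i_k)\ge(1-\gamma)V(t^i_k)$ and $\sigma_{t^i_k}=j$. Then $\hx_l(t^i_k)\ge(1-\gamma)(w_l/w_i)\hx_i(t^i_k)$ for $l\in S$. The same inequality holds for $l\notin S$ by positivity. Together with (\ref{pos}), it gives
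\[
v\ge L_f(1-K_1\delta)-y_{ij}(w)-\gamma c\sum_{l\ne i}|H_{il}(j)|\frac{w_l}{w_i}\ge a-y_{ij}(w),
\]
provided $\gamma$ and $\delta$ are small. By Lemma \ref{lem-step}, for any fixed $\zeta>0$ and all small $\delta$,
\[
Y_i(t^i_{k+1})\le\frac{Y_i(t^i_k)}{1+\delta\psi(a-y_{ij}(w))}\le(1+\delta g_{ij})Y_i(t^i_k),\qquad g_{ij}=\zeta-\psi(a-y_{ij}(w)).
\]
Take $\zeta<\min_{i\in S}\Psi_i(a,w)$. Lemma \ref{lem-drift} shows that $w_i/\hx_i$ tends to zero exponentially, almost surely, for every $i\in S$.
\end{proof}

\begin{remark}
For periodic sampling, $\psi$ is linear and $\mu^\pm$ is the mean. The classical Collatz--Wielandt formula then gives $\Lambda^\pm=c\lambda(\bar H)$, so (\ref{avg}) is recovered.

No other member of the family (\ref{ruleA}) makes (\ref{avg}) sufficient. Indeed, let $\tau>\ell$ and $0<a<1/\ell$, so that $\psi(a)>\ell a$. Take one node with $c\epsilon=a+1/\ell$, pinned with a probability $p$ such that $\ell a<p/(1-p)<\psi(a)$. Then $\Psi_1(a,1)=(1-p)\psi(a)-p>0$, and hence $\Lambda^+\le a<pc\epsilon=c\lambda(\bar H)$.
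\end{remark}

Next, let the time-out be fixed. If $\psi$ is replaced by $\sgn$, then $\mu^\pm$ are the lower and upper $\pi$-weighted medians. In that case (\ref{Lambda}) has the form $c\lambda^\pm_{\rm med}$, with $\lambda^\pm_{\rm med}\ge0$ independent of $c$. For a node set $S$ and $i\in S$, let $P_i(S)$ be the total $\pi$-probability of the modes in which $i$ is pinned or has a neighbor outside $S$. Put
\begin{equation}\label{omega}
\omega=\min_{S\ne\emptyset}\ \max_{i\in S}\ P_i(S).
\end{equation}
The condition $\omega>0$ says that the target reaches every node in the union graph. This is exactly when a large gain achieves (\ref{avg}).

\begin{theorem}\label{thm2}
Consider system (\ref{sys}) under rule (\ref{ruleA}), with any fixed time-out $T>0$.
\begin{enumerate}
\item If $n=1$, $f$ satisfies Assumption 1 and $L_f<c\lambda^-_{\rm med}$, the system is stable for every sufficiently small $\ell$.
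\item If $f(x,t)=L_fx$, $L_f>c\lambda^+_{\rm med}$ and $\ell cd\le1$, the system is divergent.
\item If $\omega>1/2$, then $\lambda^-_{\rm med}>0$, so the inequality in 1) holds for all large $c$. If $\omega<1/2$, then $\lambda^+_{\rm med}=0$, so $L_f>c\lambda^+_{\rm med}$ for all $L_f,c,\epsilon>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Here $\psi=\sgn$ on $[-1/\ell,1/\ell]$, and $\psi\ge\sgn$ on $[-1/\ell,\infty)$.

1) Choose $w>0$ and $a>L_f$ with $\sum_j\pi_j\sgn(a-y_{ij}(w))<0$ for all $i$. For small $\ell$, these sums equal $\Psi_i(a,w)$. Apply (\ref{test1}) and Theorem \ref{thm1}.

2) Choose $a\in(c\lambda^+_{\rm med},L_f)$. Lemma \ref{lem-cw} gives a nonzero $w\ge0$ with $\sum_j\pi_j\sgn(a-y_{ij}(w))>0$ whenever $w_i>0$. Since $a-y_{ij}(w)\ge-cd\ge-1/\ell$, we also have $\Psi_i(a,w)>0$. Apply (\ref{test2}) and Theorem \ref{thm1}.

3) Let $\omega>1/2$. Start from the set of all nodes, and repeatedly remove a node that attains the maximum in (\ref{omega}). This labels the nodes so that $P_i(\{i,\dots,m\})>1/2$ for every $i$. Put $w_i=1-b^i$ with $b\in(0,1)$. In any mode where $i$ is pinned or has an earlier neighbor,
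\[
(H(j)w)_i\ge\min\{1,\epsilon\}(b^{i-1}-b^i)-mb^i .
\]
The right side is positive for small $b$. These modes have probability greater than $1/2$, so every lower median is positive.

Let $\omega<1/2$, and let $w$ be the indicator of a set $S$ attaining (\ref{omega}). For each $i\in S$, we have $y_{ij}(w)=0$ on modes of total probability greater than $1/2$. The upper medians vanish, and Lemma \ref{lem-cw} gives $\lambda^+_{\rm med}=0$.
\end{proof}

\begin{remark}
If $\pi_1>1/2$, then $\lambda^\pm_{\rm med}=\lambda(H(1))$, and the other topologies do not affect the criterion. In the setting of Theorem \ref{thm2}, two exponentially unstable subsystems with $f(x,t)=L_fx$ and unequal probabilities can therefore never be combined into a stable system.

The condition $\ell cd\le1$ means $h\le\delta/(cd)$. It asks that the dwell time be short enough to let the threshold end even the fastest contracting holds. Some such condition is needed, since a long dwell time turns those holds into periodic ones.
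\end{remark}

When $\omega<1/2$, the time-out has to shrink with the threshold. The next theorem determines by how much, in the worst case over undirected networks.

\begin{theorem}\label{thm3}
Let $m\ge2$ and $0<p<1/2$. Consider undirected networks on $m$ nodes with connected union, with some node pinned in some mode, and with $\min_j\pi_j\ge p$. Use rule (\ref{ruleA}) with $T=\tau\delta$, $\tau<\infty$, and put
\[
\tau^*=\frac{p}{(m-p)L_f}.
\]
\begin{enumerate}
\item Let $\tau<\tau^*$, $n=1$, and let $f$ satisfy Assumption 1. Every such network is stable for each sufficiently large $c$, provided $\ell$ is then taken sufficiently small.
\item There is such a network with two modes which, for $f(x,t)=L_fx$ and any $\tau>\tau^*$, is divergent for all $c,\epsilon>0$ and all $\ell\le\min\{\tau,1/(cd)\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\psi_0(v)=\max\{-1,\min\{1,\tau v\}\}$. Then $\psi=\psi_0$ on $[-1/\ell,1/\ell]$, and $\psi\ge\psi_0$ on $[-1/\ell,\infty)$.

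1) Let node $1$ be pinned in mode $1$. Choose $L_f<a<a'$ with $\tau(m-p)a'<p$. Since the union is connected, there is a vector $\phi$ with
\[
\phi_1=0,\qquad(\bar L\phi)_i=a'\quad(i\ne1).
\]
By symmetry, $(\bar L\phi)_1=-(m-1)a'$. No node $i\ne1$ can minimize $\phi$, so $\phi_i>0$ for $i\ne1$.

Fix $i\ne1$ and sum the equations over $U=\{l:\phi_l\ge\phi_i\}$, which excludes node $1$. The internal edges cancel, leaving
\[
\sum_{l\in U,\ l'\notin U}|\bar L_{ll'}|(\phi_l-\phi_{l'})=a'|U|\le(m-1)a'.
\]
All terms are nonnegative, and $|L_{il}(j)|\le|\bar L_{il}|/p$. Hence $(L(j)\phi)_i\le(m-1)a'/p<1/\tau$. Also $(L(j)\phi)_1\le0$. Thus every number $v_{ij}=a-(L(j)\phi)_i$ exceeds $-1/\tau$, and so $-1\le\psi_0(v_{ij})\le\tau v_{ij}$.

Take $w=\mathbf 1+\phi/c$, so that $y_{ij}(w)=(L(j)\phi)_i/w_i+c\epsilon D_i(j)$. As $c\to\infty$, the value $\psi_0(a-y_{ij}(w))$ tends to $-1$ if $D_i(j)=1$, and to $\psi_0(v_{ij})$ otherwise. For $i\ne1$, the $\pi$-mean of these limits is at most $\tau(a-a')<0$. For $i=1$, it is at most
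\[
-\pi_1+\tau\sum_{j\ne1}\pi_jv_{1j}\le-p+\tau\big[(1-p)a+(m-1)a'\big]<0 .
\]
For large $c$ and then small $\ell$, all $\Psi_i(a,w)$ are therefore negative. Apply (\ref{test1}) and Theorem \ref{thm1}.

2) In mode $1$, of probability $p$, pin node $1$ and use no links. In mode $2$, use the star centered at node $1$ and pin no node. Choose $a<L_f$ with $p/(m-p)<\tau a<1$. Choose $z\in(0,a/(1-p))$ so close to $a/(1-p)$ that
\[
(1-p)\tau\big(a+(m-1)z\big)>p .
\]
Put $w_1=\max\{0,1-z/c\}$ and $w_i=1$ for $i\ne1$. At a leaf, $y_{i1}=0$ and $y_{i2}=\min\{c,z\}$. Since $\psi_0(v)\ge\tau v$ for $v\le1/\tau$,
\[
\Psi_i(a,w)\ge\tau\big(a-(1-p)z\big)>0 .
\]
If $w_1>0$, then $y_{12}=-(m-1)z/w_1\le-(m-1)z$, and
\[
\Psi_1(a,w)\ge-p+(1-p)\min\big\{1,\tau(a+(m-1)z)\big\}>0 .
\]
In both estimates we used $a-y_{ij}\ge-cd\ge-1/\ell$. Apply (\ref{test2}) and Theorem \ref{thm1}.
\end{proof}

\begin{remark}
An uncontrolled linear node needs a time of about $\delta/L_f$ to reach its threshold. On the network of part 2), the time-out must be about $m/p$ times shorter than this, whatever the gain. Every node must then update at a rate of at least $(m-p)L_f/(p\delta)$.
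\end{remark}

Rule (\ref{ruleA}) treats motion toward the target and away from it alike. Once this symmetry is removed, a fixed time-out is enough.

\begin{theorem}\label{thm4}
Let $n\ge1$ and let $f$ satisfy Assumption 1. Suppose some $w>0$ satisfies $\max_jy_{ij}(w)>L_f$ for all $i$. This holds in particular under (\ref{avg}). Then there is $\theta>0$ such that system (\ref{sys}) is stable under the one-sided rule (\ref{ruleA}), (\ref{ruleB}), for every fixed $T>0$ and every sufficiently small $\ell$.
\end{theorem}
\begin{proof}
Under (\ref{avg}), $c\bar H-L_fI$ is a nonsingular M-matrix. The vector $w=(c\bar H-L_fI)^{-1}\mathbf 1$ is then positive and satisfies $\sum_j\pi_jy_{ij}(w)>L_f$, which gives the hypothesis.

Take $Y_i$ and $K$ from Lemma \ref{lem-local}, for $\ell\le1$. Choose modes $j_i$ and constants $\zeta\in(0,1]$ and $\gamma$ such that
\[
L_f-y_{ij_i}(w)+K(\gamma+\delta)\le-\zeta
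\]
for all $i$ and all small $\delta$. Take $0<\theta<(\zeta/K)\min_j\pi_j$ and $\ell\le\theta/K$.

Only (H2) remains to be checked, and we may assume $r=\|\hx_i(t^i_k)\|>0$. In every mode, $\|\hx_i(t^i_{k+1})\|\le(1+\theta\delta)r$. This follows from (\ref{local}) if the hold has length $h$, and from (\ref{ruleB}) if it is longer. In mode $j_i$ the norm decreases at a rate of at least $\zeta r$, so (\ref{ruleB}) is never met. Since the speed is at most $Kr$, the hold lasts at least $\min\{\delta/K,T\}$, which is $\delta/K$ for small $\delta$. Hence $\|\hx_i(t^i_{k+1})\|\le(1-\zeta\delta/K)r$.

Thus (H2) holds with $g_{ij_i}=-\zeta/K$ and $g_{ij}=\theta$ for $j\ne j_i$. These numbers have negative mean, and Lemma \ref{lem-drift} applies.
\end{proof}

Finally, the failure of averaging is not caused by our choice of measurement error. The first rule of \cite{HLC}, with identity Lyapunov matrices, triggers at the time-out or when $\|e_i\|$ reaches $(\beta'/c)\|\hx_i\|$. Here $\beta'>0$ is a small design parameter and
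\[
e_i(t)=\sum_l\bar L_{il}\big[x_l(t)-x_l(t^l_{k_l(t)})\big]+\epsilon\bar D_i\big[\hx_i(t)-\hx_i(t^i_k)\big].
\]

\begin{proposition}\label{prop1}
Take two modes with arbitrary undirected graphs, $D(1)=I$, $D(2)=0$ and $\pi_1=p<1/2$. Let $f(x,t)=L_fx$ with $0<L_f<c\epsilon p$, so that (\ref{avg}) holds. Fix $T>0$, then a sufficiently small $\beta'$, and then a sufficiently large $\nu$. Under the above rule, the errors of system (\ref{sys}) grow exponentially, almost surely, from any equal nonzero initial errors.
\end{proposition}
\begin{proof}
All nodes keep equal states and trigger together, so the Laplacian terms vanish. Put $\delta=\beta'/(c\epsilon p)$. For small $\delta$ the time-out is never reached. A hold multiplies the error by $(1+\delta)^{-1}$ in mode $1$ and by $(1-\delta)^{-1}$ in mode $2$. Its length depends only on the sampled mode. The sampled modes therefore form an irreducible Markov chain, whose invariant distribution tends to $\pi$ as $\nu\to\infty$. The mean logarithm of the multiplier tends to
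\[
-p\ln(1+\delta)-(1-p)\ln(1-\delta)\ge(1-2p)\delta>0 .
\]
The ergodic theorem completes the proof.
\end{proof}

\begin{remark}\label{rem-plane}
The restriction $n=1$ in the first part of Theorem \ref{thm1} cannot be removed. Take one node in $\mathbb R^2=\mathbb C$ with $f(x,t)=(0.8+0.6\,\mathrm i)x$, pinned with probability $0.55$ and $c\epsilon=1.25$. Use (\ref{ruleA}) with fixed $T$ and $\ell\le1/2$. Then $L_f=1<1.25=\Lambda^-$. However, the relative velocity at the start of a hold is $0.8+0.6\,\mathrm i$ or $-0.45+0.6\,\mathrm i$. So $\ln|\hx|$ changes by $0.8\delta+O(\delta^2)$ in an unpinned hold, and by $-0.6\delta+O(\delta^2)$ in a pinned one. Since $0.45\cdot0.8>0.55\cdot0.6$, the argument of Proposition \ref{prop1} gives divergence.
\end{remark}

\section{Examples}\label{sec-ex}
In this section, Theorem \ref{thm2} is applied to two networks by exact calculation. The time-out is fixed, and the dwell time is short as that theorem requires.

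The first network is the one simulated in \cite{HLC}. It has ten nodes and four topologies, with
\[
Q=\begin{pmatrix}-100&35&0&65\\40&-100&60&0\\0&50&-100&50\\30&70&0&-100\end{pmatrix},\qquad
\pi=\frac1{334}(70,\ 115,\ 69,\ 80).
\]
Let $S=\{2,3,6\}$. The table lists the neighbors of these nodes, read from Fig.~1 of \cite{HLC}.
\begin{center}
\begin{tabular}{c|cccc|c}
node&mode (a)&mode (b)&mode (c)&mode (d)&$P_i(S)$\\\hline
2&5, pinned&3, 6&1, 3, 9, pinned&3, 6&$139/334$\\
3&5&2, 6&2, 6&2, 6, pinned&$150/334$\\
6&9, 10&2, 3&3, 9&2, 3&$139/334$
\end{tabular}
\end{center}
Hence $\omega\le150/334<1/2$. The union graph is connected, so (\ref{avg}) holds for large $c$. Nevertheless, with the linear nodes $f(x,t)=L_fx$, system (\ref{sys}) is divergent under (\ref{ruleA}) for all $L_f,c,\epsilon>0$. By Theorem \ref{thm4}, the one-sided rule and a large gain stabilize the same network for any Lipschitz nodes, including the chaotic neural network used in \cite{HLC}.

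The second network is the $R\times R$ square grid. Its links switch as independent two-state Markov chains, each present with stationary probability $p$, where $1-2^{-1/2}<p<1/2$. A set $A$ of nodes is always pinned. For (\ref{avg}), a large gain and $|A|=1$ suffice.

For $i\in S\setminus A$ we have $P_i(S)=1-(1-p)^b$, where $b$ is the number of grid neighbors of $i$ outside $S$. This exceeds $1/2$ if $b\ge2$, and is below $1/2$ otherwise. Starting from $A$, repeatedly occupy every node that has at least two occupied neighbors. This process is two-neighbor bootstrap percolation. If it fills the grid, the first occupied node of any set $S$ has $P_i(S)>1/2$, so $\omega>1/2$. If it does not, the unoccupied nodes show that $\omega<1/2$.

By a well-known argument, the perimeter of the union of occupied unit squares never increases, so filling the grid needs $|A|\ge R$. A diagonal attains this bound. Thus the least number of controllers with which a large gain pins unstable scalar linear nodes rises from $1$ to exactly $R$.

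\section{Conclusions}\label{sec-con}
In this paper, the averaging criterion for event-triggered pinning was shown not to extend to inputs that are held across the switches of the topology. For the send-on-delta rule with small thresholds and scalar nodes, its exact replacement was found, apart from ties of probability $1/2$. With short dwell times, this yields a majority condition on the graphs and a sharp bound on the time-out for undirected networks. A one-sided test restores the averaging criterion in every dimension, with a bound on the update rate that does not depend on the switching speed. The tied cases remain open, as do the exact thresholds for vector nodes and for Laplacian-based measurement errors.

\end{document}
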